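# The Exact Constant in the Communication Complexity of Convex Optimization under Statistical Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex finite-sum problems on a master/workers architecture, where the local Hessians are Lipschitz continuous and lie within $\beta$ of the global one. The optimal error after $T$ communication rounds is known to be of order $\beta R^2/T^2$, with $R$ the initial distance to a solution. We prove that it equals $(1+o(1))\beta R^2/T^2$ for every positive value of the Lipschitz constant. The upper bound is achieved by a preconditioned momentum method that communicates once per iteration. The lower bound holds for all randomized methods in which the workers return function values and gradients. The result also applies to ordinary smooth convex minimization. There a Lipschitz Hessian makes the asymptotic minimax error exactly half that of the optimized gradient method, and four times that of quadratic problems.

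## I. Introduction

When the data of a learning problem are spread over many machines, communication is often the main cost of training. We consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where $F$ is convex, the master node stores $f_1$, and the workers store the other terms. In one round the master broadcasts a point and collects the local gradients. If the data are identically distributed, the local Hessians are typically within a small distance $\beta$ of $\nabla^2F$, and the master can use its own Hessian as a preconditioner.

*1) Exploiting statistical similarity.* This idea goes back to [2], and lower bounds were proved in [3]. Momentum versions were studied in [4], [5]. Agafonov et al. [1] run an accelerated cubic Newton method at the master. For $L$-Lipschitz Hessians they obtain, after $t$ iterations,

$$F(x_t)-F^*\le\frac{48\beta R^2}{t^2}+\frac{98LR^3}{t^3}.\tag{2}$$

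They point out that each iteration takes two rounds, so the leading term after $T$ rounds is $192\beta R^2/T^2$. The second term of (2) was later removed by solving local subproblems [6], [7]. With local Hessians alone it was reduced to $O(LR^3/t^{7/2})$ [8], [9]. These methods also communicate twice per iteration.

The first term of (2) has the optimal order, so as $T$ grows its constant decides how many rounds are spent. We ask what the best constant is, and whether the second round is needed to reach it.

*2) Exact constants for first-order methods.* If $f_1(x)=\frac\beta2\|x\|^2$, similarity of $f_1$ and $F$ says only that $\nabla F$ is $2\beta$-Lipschitz. Two exact answers are known in this case. For quadratic functions the minimax error is $(\frac14+o(1))\beta R^2/T^2$ [10]. For all smooth convex functions it is $(2+o(1))\beta R^2/T^2$, attained by the optimized gradient method [11] and matched by Drori's lower bound [12].

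Functions with Lipschitz Hessian lie between these classes, and we know of no exact result for them. Under strong convexity, second-order smoothness improves local rates [13], [14], because the iterates settle in a region where $F$ is almost quadratic. This argument is unavailable for convex problems, where the iterates may travel a distance of order $R$ in the second half of the run. Moreover, the heavy-ball method tuned for quadratics can fail to converge even when the Hessian is Lipschitz [15].

### A. Our contribution

Let $\mathcal E_T$ be the minimax error after $T$ rounds, defined in Section II. We prove that for all $\beta,L,R>0$,

$$\lim_{T\to\infty}T^2\mathcal E_T=\beta R^2.\tag{3}$$

Thus the Lipschitz Hessian, which enters (2) only through a lower-order term, changes the leading constant. The value of $L$ does not affect that constant.

First, we propose a method that uses one round per iteration. For any $\eta\in(0,1]$ it reaches accuracy $\varepsilon$ in

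$$(1+3\eta)\sqrt{\beta R^2/\varepsilon}+T_0$$

rounds, where $T_0$ does not depend on $\varepsilon$, on $d$, or on the size of the Hessians.

Second, we prove the matching lower bound. The hard functions have Hessians that tend uniformly to a constant matrix as $T\to\infty$. Nevertheless they force four times the error of the worst quadratic.

**Table I.** Leading constant $c$ in the error $c\beta R^2/T^2$.

| | Rounds per iteration | $c$ |
|---|---|---|
| Accelerated cubic Newton [1] | 2 | $192$ |
| Inexact Newton extragradient [8], [9] | 2 | $O(1)$ |
| Deterministic lower bound, Lipschitz gradient only [12] | | $2$ |
| Lower bound for quadratics [10] | | $1/4$ |
| Algorithm 1 [this paper] | 1 | $(1+3\eta)^2$ |
| Lower bound for any $L>0$ [this paper] | | $1$ |

## II. Problem Statement

All norms are Euclidean or spectral, and $m\ge2$.

**Assumption 1** (statistical similarity). For all $i$ and $x$, $\|\nabla^2F(x)-\nabla^2f_i(x)\|\le\beta$.

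**Assumption 2.** Each $f_i$ has an $L$-Lipschitz Hessian. The function $F$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

We write $F^*=F(x^*)$ and $\Lambda=LR/\beta$.

A method knows $x_0,\beta,L,R$ and the whole function $f_1$. It may be randomized, and its computation at the master is unrestricted. In each round it chooses at most $q$ points and receives the values and gradients of all $f_i$ at these points. After $T$ rounds it returns any point $\hat x$.

We define $\mathcal E_T$ as the infimum over methods of the supremum of $\mathbb E F(\hat x)-F^*$ over all dimensions and all problems satisfying Assumptions 1 and 2. The integer $q\ge1$ is arbitrary but independent of $d$. Our method uses $q=1$.

## III. Achieving the Exact Constant with One Round per Iteration

Fix $\eta\in(0,1]$ and set

$$\tau=\frac{1+\eta}4,\quad s=\frac2{(1+5\eta)\beta},\quad\lambda=\frac{\eta\beta}6,\quad\nu=\lambda s,\quad a_k=\frac{sk}2,\quad A_k=\frac{sk(k+1)}4.$$

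---

**Algorithm 1.** Preconditioned heavy ball with proximal coupling

**Input:** $x_0,\beta,L,R,\eta$ and an integer $k_0\ge2$.

**Step 0.** Find a point $u$ with
$$\|A_{k_0}\nabla F(u)+u-x_0\|\le\eta R/8.\tag{4}$$
Set $x_{k_0}=x_{k_0+1}=z_{k_0}=u$, $g_{k_0}=\nabla F(u)$ and $k=k_0+1$.

**Step 1.** The master obtains $g_k=\nabla F(x_k)$ in one round.

**Step 2.** The master computes
$$\begin{aligned}
y_k&=x_{k-1}+\tfrac2{k+1}(z_{k-1}-x_{k-1}),\qquad z_k=z_{k-1}-a_kg_k,\\
M_k&=\tau\big(\nabla^2f_1(x_k)+\beta I\big)+\eta\beta I,\\
x_{k+1}&=2x_k-x_{k-1}-M_k^{-1}\big[g_k+\nu(g_k-g_{k-1})+\lambda(x_k-y_k)\big].
\end{aligned}$$

**Step 3.** Increase $k$ by one and return to Step 1.

---

The sequences $y_k,z_k$ are those of the accelerated proximal point method [16], [17], which would require $x_k=y_k-s\nabla F(x_k)$. Extragradient methods spend one round to approximate such a point and another to evaluate its gradient.

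Algorithm 1 does not solve this equation. It takes a heavy-ball step [13], preconditioned as in [5], near the stability limit $M_k\succeq\frac14\nabla^2F(x_k)$. The term with $\lambda$ ties $x_k$ weakly to $y_k$, and the term with $\nu$ is a Hessian-driven damping [18]. We show that the gradients then vary slowly, and that slow variation gives the inequality needed by the proximal analysis on average.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_\eta$, depending only on $\eta$, such that Algorithm 1 with $k_0=\lceil C_\eta(1+\Lambda)^2\rceil$ satisfies*

$$F(x_k)-F^*\le(1+3\eta)^2\,\frac{\beta R^2}{k^2}\qquad\text{for all }k\ge k_0.$$

*The point $x_k$ is available after at most $k+T_0$ rounds, where $T_0=O_\eta\big((1+\Lambda)^2\ln(2+\Lambda)\big)$.*

By rescaling we assume $\beta=R=1$, so that $L=\Lambda$. In this section and in the Appendix, $C$ denotes positive constants that depend only on $\eta$.

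We first describe the linear system that the gradients approximately follow. Call a pair of symmetric matrices $(H,D)$ *admissible* if

$$H\succeq0,\qquad \eta I\preceq D\preceq(1/s-\eta)I.$$

Put $M=\tau H+D$, and define a linear operator $G=G(H,D)$ on triples $\xi=(g,g',c)$ by

$$G\xi=(2g-g'+H\alpha,\ \ g,\ \ c-sg-\alpha),\qquad \alpha=-M^{-1}\big[g+\nu(g-g')-\lambda c\big].\tag{5}$$

We have $\|M^{-1}\|\le1/\eta$ and $\tau HM^{-1}=I-DM^{-1}$. Hence, for admissible pairs,

$$\|G\|\le C,\qquad\|G(H,D)-G(\tilde H,\tilde D)\|\le C\big(\|H-\tilde H\|+\|D-\tilde D\|\big).\tag{6}$$

**Lemma 1.** *There are $\gamma,C_1>0$, depending only on $\eta$, such that for every admissible pair and every $\xi=(g,g',c)$,*

$$\langle g,c\rangle-\tfrac s2\|g\|^2\ge\gamma\|\xi\|^2-C_1\|(G-I)\xi\|^2.$$

*Proof.* Let $\delta=\|(G-I)\xi\|$. By (5), $\|g-g'\|\le\delta$, $\|H\alpha\|\le2\delta$ and $\|\alpha+sg\|\le\delta$. The definition of $\alpha$ gives

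$$\lambda c=(I-sD)g+\tau H\alpha+D(\alpha+sg)+\nu(g-g').$$

The last three terms have norm at most $C\delta$, so $\|\xi\|\le C(\|g\|+\delta)$. Also $I-sD\succeq s\eta I=6s\lambda I$. Therefore

$$\langle g,c\rangle-\tfrac s2\|g\|^2\ge5s\|g\|^2-C\delta\|g\|\ge s\|g\|^2-C\delta^2.$$

The two bounds together prove the lemma. ∎

The next lemma says that every approximate trajectory of $G$ eventually varies slowly. It is proved in the Appendix.

**Lemma 2.** *For every $\theta>0$ there are an integer $n$, numbers $b_0,\dots,b_n\ge0$ with $\sum_ib_i\le\theta$, and a constant $C_2$, all depending only on $\eta$ and $\theta$, with the following property. For every admissible pair and all vectors $\xi_0,\dots,\xi_n$,*

$$\|(G-I)\xi_n\|\le\sum_{i=0}^nb_i\|\xi_{n-i}\|+C_2\max_{0\le j<n}\|\xi_{j+1}-G\xi_j\|.$$

*Proof of Theorem 1.* Fix $\theta$ by $8C_1\theta^2=\gamma/2$, take $n$ from Lemma 2, and let $k_0\ge2n$. Define

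$$E_k=A_k\big(F(x_k)-F^*\big)+\tfrac12\|z_k-x^*\|^2.$$

*Initialization.* Write $A=A_{k_0}$, and let $p$ minimize $\Phi=F+\frac1{2A}\|\cdot-x_0\|^2$. Then $\|p-x_0\|\le1$ and $\|p-x^*\|\le1$.

We use [1, Theorem 2]. For a $\mu$-strongly convex objective with $L$-Lipschitz Hessian, under Assumption 1, it reduces the distance to the minimizer from $R_0$ to $2^{-j}R_0$ in $O\big((1+\sqrt{\beta/\mu})j+(LR_0/\mu)^{1/3}\big)$ rounds. Applied to $\Phi$, it gives a point $v$ with

$$\|v-p\|\le\delta:=\min\{1/L,\ \eta/(240A)\}$$

in at most $Ck_0\ln k_0$ rounds, since $L\le k_0$.

Put $B=\nabla^2f_1(v)+(2+1/A)I\succeq I$ and $u=v-B^{-1}\nabla\Phi(v)$. The average of $\nabla^2\Phi$ over $[p,v]$ is within $4$ of $B$, so $\|u-v\|\le5\delta$. The average over $[v,u]$ is within $6$ of $B$, so $\|\nabla\Phi(u)\|\le30\delta$. This proves (4) and the bound on $T_0$.

By (4) and strong convexity, $\|u-p\|\le\eta/8$. Convexity and (4) also give

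$$A(F(u)-F^*)\le\langle x_0-u,u-x^*\rangle+\tfrac\eta8\|u-x^*\|.$$

Since $2\langle x_0-u,u-x^*\rangle\le1-\|u-x^*\|^2$, we obtain

$$E_{k_0}\le\tfrac12+\tfrac\eta4,\qquad\|\nabla F(u)\|\le2/A.\tag{7}$$

*The potential.* For $k>k_0$ put

$$c_k=y_k-x_k,\quad\xi_k=(g_k,g_{k-1},c_k),\quad H_k=\nabla^2F(x_k),\quad D_k=M_k-\tau H_k.$$

Assumption 1 gives $\eta I\preceq D_k\preceq(2\tau+\eta)I=(1/s-\eta)I$. So $(H_k,D_k)$ is admissible, and we write $G_k=G(H_k,D_k)$.

We have $A_k=A_{k-1}+a_k$ and $A_ky_k=A_{k-1}x_{k-1}+a_kz_{k-1}$. By convexity,

$$A_k(F(x_k)-F^*)-A_{k-1}(F(x_{k-1})-F^*)\le\langle g_k,\ a_k(z_{k-1}-x^*)-A_kc_k\rangle.$$

Expanding $\|z_k-x^*\|^2$, and using $a_k^2\le sA_k$ and Lemma 1, we get

$$E_k-E_{k-1}\le-A_k\big(\langle g_k,c_k\rangle-\tfrac s2\|g_k\|^2\big)\le-\gamma A_k\|\xi_k\|^2+C_1A_k\|(G_k-I)\xi_k\|^2.\tag{8}$$

*The recursion for $\xi_k$.* Let $\Delta_k=x_k-x_{k-1}$ and $p_k=y_k-x_{k-1}$, so that $c_k=p_k-\Delta_k$. Step 2 says that $\Delta_{k+1}-\Delta_k=\alpha_k$, where $\alpha_k$ is the vector in (5) for $G_k$ and $\xi_k$. Taylor expansion at $x_k$ gives

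$$\|g_{k+1}-2g_k+g_{k-1}-H_k\alpha_k\|\le\tfrac L2\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).$$

From $(k+2)p_{k+1}=(k+1)p_k-skg_k-2\Delta_k$ we get

$$c_{k+1}=c_k-sg_k-\alpha_k+\frac{2sg_k-p_k-2\Delta_k}{k+2}.$$

Consequently,

$$\|\xi_{k+1}-G_k\xi_k\|\le\tfrac L2\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big)+\frac{\|2sg_k-p_k-2\Delta_k\|}{k+2}.\tag{9}$$

*Induction.* Set $\xi_j=0$ for $j\le k_0$, and let $S_K=\sum_{k\le K}A_k\|\xi_k\|^2$. We claim that

$$E_K+\tfrac\gamma2S_K\le\tfrac{1+\eta}2\qquad\text{for all }K\ge k_0.\tag{10}$$

For $K=k_0$ this follows from (7). Let $K>k_0$, and suppose that (10) holds for all smaller indices. Then $\|z_j-x^*\|\le\sqrt2$ and $\|\xi_j\|\le C/j$ for $k_0\le j<K$. The identity $A_jx_j=A_{j-1}x_{j-1}+a_jz_{j-1}-A_jc_j$ and the Cauchy–Schwarz inequality give

$$A_j\|x_j-x^*\|\le\sqrt2A_j+\sum_{k_0<i\le j}A_i\|c_i\|\le\sqrt2A_j+(jA_jS_j)^{1/2}\le CA_j.$$

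Thus $\|p_j\|\le C/j$ and $\|\Delta_j\|\le C/j$ for $k_0<j<K$. The bound on $\Delta_j$ also holds for $j=K$. Indeed, $\Delta_{k_0+1}=0$, and otherwise $\Delta_K=\Delta_{K-1}+\alpha_{K-1}$ with $\|\alpha_{K-1}\|\le C\|\xi_{K-1}\|$.

Now let $k_0<k\le K$ and $k-n\le j<k$, so that $j\ge k/2$. Then

$$\|\xi_{j+1}-G_k\xi_j\|\le C(1+L)/k^2.\tag{11}$$

For $j>k_0$ this follows from (9) and from the bound $\|G_k-G_j\|\le CL\|x_k-x_j\|\le CL/k$ given by (6). For $j=k_0$ it follows from (7), since $c_{k_0+1}=0$. For $j<k_0$ the left side is zero.

Lemma 2, (11) and the Cauchy–Schwarz inequality yield

$$\|(G_k-I)\xi_k\|^2\le2\theta\sum_{i=0}^nb_i\|\xi_{k-i}\|^2+C(1+L)^2/k^4.$$

Multiply by $A_k$, use $A_k\le4A_{k-i}$, and sum over $k$:

$$\sum_{k_0<k\le K}A_k\|(G_k-I)\xi_k\|^2\le8\theta^2S_K+C(1+L)^2/k_0.$$

Summing (8), and using (7) and the choice of $\theta$, we obtain

$$E_K+\tfrac\gamma2S_K\le\tfrac12+\tfrac\eta4+C(1+L)^2/k_0.$$

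The constant $C$ is independent of $K$ and $k_0$. Hence (10) holds once $C_\eta$ is large enough. Finally, (10) gives

$$F(x_k)-F^*\le\frac{1+\eta}{2A_k}=\frac{(1+\eta)(1+5\eta)}{k(k+1)}\le\frac{(1+3\eta)^2}{k^2}.\qquad∎$$

## IV. The Matching Lower Bound

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C'_\eta$ such that, for all $\beta,L,R>0$, $m\ge2$, $q\ge1$ and $T\ge C'_\eta(1+\Lambda^{-2})$,*

$$\mathcal E_T\ge(1-\eta)\frac{\beta R^2}{T^2}.$$

We combine two classical hard functions: the quadratic chain [20] and the maximum of shifted linear functions [21]. There are $K$ chains, and the $j$-th linear function acts on the first entry of the $j$-th chain. A plain sum of the two functions would let a method explore all chains in parallel. To prevent this, we move a small part of the energy of each chain inside the maximum. The next chain then stays hidden until the current one has been traversed. Randomized methods are handled by a rotation argument related to the reduction in [22].

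*Proof.* Let $x_0=0$. The notation of this proof is independent of Section III. Fix $K\ge2$, and let $C_K$ denote constants depending only on $K$. Put

$$\theta=\frac1K,\qquad\omega=\frac\theta{2K(K+1)},\qquad\gamma_j=\sqrt{\frac{1-\theta}{j(j+1)}}\quad(1\le j\le K).$$

*A function of $2K$ variables.* Let $\varphi$ be smooth and even, with $\varphi(0)=0$ and $0\le\varphi''\le\frac12$. Require $\varphi''=\frac12$ on $[-2,2]$ and $\varphi''=0$ outside $[-3,3]$. The tangent at $2\gamma_j$ gives $\varphi(t)\ge\gamma_jt-\gamma_j^2$. Hence, for all real $u_j,v_j$,

$$\frac1j-\gamma_ju_j+\varphi(u_j-v_j)\ge\frac1{j+1}+2\omega-|v_j|.\tag{12}$$

For $h\in\mathbb R^{K+1}$ let $S(h)=\mathbb E\max_j(h_j+\zeta_j)$, where the $\zeta_j$ are independent with a smooth even density supported in $[-\omega/2,\omega/2]$. The function $S$ is convex, is nondecreasing in each coordinate, and has bounded derivatives of orders one to three. It satisfies $S(h)\ge\max_jh_j$ and $S(h+t\mathbf 1)=S(h)+t$. Coordinates more than $\omega$ below the largest can be deleted from the maximum without changing $S$.

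For $u,v\in\mathbb R^K$ write $\varphi_i=\varphi(u_i-v_i)$ and define $\Psi(u,v)=S(h)$, where

$$h_j=\frac1j-\gamma_ju_j-\sum_{i<j}\varphi_i\quad(j\le K),\qquad h_{K+1}=-\sum_{i\le K}\varphi_i.$$

The derivatives of $\Psi$ of orders one to three are bounded by $C_K$. We need two further properties.

(a) The function $\Psi+\sum_i\varphi_i$ is $S$ applied to convex functions, the last of which is zero. It is therefore convex and nonnegative. By (12), it is at least $1/(K+1)$ when $|v_K|\le2\omega$.

(b) Suppose that $|v_j|<\omega/2$ and that $|u_i|<\omega/2$ for all $i>j$. Then (12) and $\varphi\ge0$ give $h_j-h_i>\omega$ for all $i>j$. Near such a point, $\Psi$ depends only on $u_1,\dots,u_j$ and $v_1,\dots,v_{j-1}$.

*The chains.* Let $n=\lfloor T/K\rfloor+1$ and $P=nK$, so that $T<P\le T+K$. A point $x$ consists of $P$ rows $x^{(1)},\dots,x^{(P)}\in\mathbb R^{d'}$, split into $K$ consecutive blocks of $n$ rows. The dimension $d'$ will be chosen last. Put $b=(1-\theta)\beta$, and define $\rho>0$ by

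$$n\rho^2\,\frac{(1+\theta)^2}{1-\theta}\,\Sigma_K=R^2,\qquad\Sigma_K=\sum_{j=1}^K\frac{j+1}j.$$

Let $\rho u_j$ and $\rho v_j$ be the first coordinates of the first and last rows of block $j$. Set

$$F_0=Q+N,\qquad Q(x)=\frac b4\sum_{i<P,\ n\nmid i}\|x^{(i)}-x^{(i+1)}\|^2,\qquad N(x)=\frac{b\rho^2}n\Psi(u,v).$$

By the Cauchy–Schwarz inequality, the quadratic form $Q-\frac{b\rho^2}{4n}\sum_j(u_j-v_j)^2$ is nonnegative. The function $t^2/4-\varphi(t)$ is convex and nonnegative, so the same holds for $Q-\frac{b\rho^2}n\sum_j\varphi_j$. By (a), $F_0$ is convex and nonnegative, and

$$|v_K|\le2\omega\quad\Longrightarrow\quad F_0(x)\ge\Gamma:=\frac{b\rho^2}{n(K+1)}=\kappa_K\frac{\beta R^2}{P^2}.\tag{13}$$

Here

$$\kappa_K=\frac{(1-\theta)^2K^2}{(1+\theta)^2(K+1)\Sigma_K}\longrightarrow1\quad\text{as }K\to\infty.$$

Let $\bar x$ have all rows of block $j$ equal to $\frac{\rho(1+\theta)}{j\gamma_j}e_1$. Then $\|\bar x\|=R$ and $Q(\bar x)=0$. At this point $h_{K+1}=0$ and $h_j=-\theta/j<-\omega$ for $j\le K$. Hence $F_0(\bar x)=0$.

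We have $0\preceq\nabla^2Q\preceq2bI$ and

$$\|\nabla^2N\|\le\frac{C_K\beta}n,\qquad\|\nabla^3N\|\le\frac{C_K\beta}{n\rho}\le\frac{C_K\beta}{R\sqrt n}.$$

For $T\ge C_K(1+\Lambda^{-2})$, these two bounds are at most $\theta\beta/2$ and $L/4$, respectively.

*Distant points.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. With $\mu=\theta\beta/T^2$ and $r>R$, put

$$\tilde F(x)=Q(x)+\chi(\|x\|/r)N(x)+\tfrac\mu2\|x\|^2.$$

Since $N$ has bounded derivatives of orders one to three,

$$\nabla^2\tilde F=\chi\nabla^2F_0+(1-\chi)\nabla^2Q+\mu I+O(1/r),\qquad\nabla^3\tilde F=\chi\nabla^3N+O(1/r),$$

uniformly in $x$ and $d'$. Fix $r$, independently of $d'$, so large that

$$\tfrac\mu2I\preceq\nabla^2\tilde F\preceq2\beta I,\qquad\|\nabla^3\tilde F\|\le L/2,\qquad\tfrac\mu4(r-R)^2\ge\Gamma.$$

The minimizer of $F_0+\frac\mu2\|\cdot\|^2$ has norm at most $R$. It is therefore a local, and hence the global, minimizer of $\tilde F$, and $\min\tilde F\le\mu R^2/2$. Using (13) for $\|x\|\le r$ and strong convexity for $\|x\|>r$, we obtain

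$$\tilde F(x)-\min\tilde F\ge\Gamma-\tfrac\mu2R^2\qquad\text{if }|v_K|\le2\omega\text{ or }\|x\|>r.\tag{14}$$

*The distributed problem.* Let $U$ be a uniformly random orthogonal matrix of order $d=Pd'$, and set

$$F(x)=\tilde F(U^\top x),\qquad f_1(x)=\tfrac\beta2\|x\|^2,\qquad f_i=\frac{mF-f_1}{m-1}\quad(i\ge2).$$

Assumptions 1 and 2 hold. The function $f_1$ does not depend on $U$, and the replies at $x$ are determined by $x$, $F(x)$ and $\nabla F(x)$.

Fix the random seed of the method, and treat its output as one more query. We reveal $U$ gradually. Let $W$ be the span of the vectors $U^\top x$ for the queries made so far and of the vectors $\nabla\tilde F(U^\top x)$ for the queries already answered. Conditionally on these vectors and their images under $U$, the matrix $U$ is uniform among orthogonal maps with the given restriction to $W$. This holds initially, and it is preserved when we reveal the image or preimage of a vector determined by the past.

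The next query $x$ is determined by the past. So $U^\top$ maps its component orthogonal to $UW$ to a uniformly random direction in $W^\perp$. We generate this direction by projecting a new standard Gaussian vector onto $W^\perp$. In this way we obtain independent Gaussian vectors $Z_1,\dots,Z_{qT+1}$ such that every rotated query $U^\top x$ lies in the span of these vectors and of the gradients of $\tilde F$ from earlier rounds.

*One row per round.* Let $V\subset\mathbb R^{d'}$ be the span of all rows of all $Z_l$, and let $\Pi_V$ be the orthogonal projection onto it. By rotation invariance, $\mathbb E\|\Pi_Ve_1\|^2\le P(qT+1)/d'$. For large $d'$, with probability at least $1-\theta$,

$$2r\|\Pi_Ve_1\|<\rho\omega/2.\tag{15}$$

Assume (15), and let $X_p=\{x:\ x^{(i)}\in V\text{ for all }i>p\}$. We claim that $x\in X_p$ with $p<P$ implies $\nabla\tilde F(x)\in X_{p+1}$.

The gradient is a linear combination of $\nabla Q(x)$, $x$ and $\nabla N(x)$, and the last term appears only if $\|x\|\le2r$. The first two vectors lie in $X_{p+1}$, because $Q$ couples only adjacent rows. Suppose $\|x\|\le2r$, and let $j$ be the block containing row $p+1$. By (15), the hypothesis of (b) holds. So near $x$ the function $N$ depends only on the first $p+1$ rows, which proves the claim.

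All $Z_l$ lie in $X_0$. By induction, the rotated queries of round $t$ lie in $X_{t-1}$, and the rotated output lies in $X_T$. Since $T<P$, its last row lies in $V$, and (15) shows that (14) applies. Averaging over $U$ and the seed, we find a fixed $U$ for which

$$\mathbb EF(\hat x)-F^*\ge(1-\theta)\left(\frac{\kappa_K}{(T+K)^2}-\frac\theta{2T^2}\right)\beta R^2.$$

It remains to choose $K$ large in terms of $\eta$, and then $C'_\eta$ large in terms of $K$. ∎

For $m\ge2KT^2$ all local functions in this construction are convex, because $\nabla^2F\succeq\frac\mu2I$.

## V. Application to Distributed and Smooth Convex Optimization

Taking $k=T-\lceil T_0\rceil$ in Theorem 1 and letting $\eta\to0$ in both theorems gives (3). The parameters may also vary with $T$.

**Corollary 1.** *If $T\to\infty$, $\Lambda^2T\to\infty$ and $\Lambda^2\ln T/T\to0$, then $\mathcal E_T=(1+o(1))\beta R^2/T^2$.*

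The proof of Theorem 1 uses Assumptions 1 and 2 only for $F$ and $f_1$. With $f_1=\frac\beta2\|x\|^2$, the matrix $M_k$ is a fixed multiple of the identity and Algorithm 1 is a first-order method. Theorem 2 uses the same $f_1$. Putting $\beta=L_1/2$, we obtain a result for a single machine.

**Corollary 2.** *Fix $L_1,L,R>0$. Consider convex functions in arbitrary dimension with $L_1$-Lipschitz gradient, $L$-Lipschitz Hessian and a minimizer within distance $R$ of the starting point. The minimax error after $T$ first-order queries, for deterministic or randomized methods, is*

$$\left(\frac12+o(1)\right)\frac{L_1R^2}{T^2}.$$

The corresponding constant is $1/8$ for quadratics [10] and $1$ without an assumption on the Hessian [11], [12].

Finally, consider the empirical problem with $N$ samples under the scaling of [1], where $\beta\simeq\sqrt{m/N}$ and $L,R\simeq1$. Accuracy $\varepsilon\simeq N^{-1/2}$ gives $\sqrt{\beta R^2/\varepsilon}\simeq m^{1/4}$, while $T_0\simeq N/m$ up to a logarithm. The initialization is thus of lower order when $m\ge N^{4/5+c}$ for some $c>0$.

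These results are asymptotic, and we have not computed $C_\eta$. They leave open the constant for $\Lambda\gtrsim\sqrt T$, and for protocols in which the workers solve local subproblems.

## Appendix

### A. Proof of Lemma 2

The argument is in the spirit of the Katznelson–Tzafriri theorem [19]. Since $G$ need not be power bounded, we work directly with its resolvent.

*A scalar estimate.* Let $\psi(w)=\tau(w-1)^3+\nu(w-1)^2+w(w-1+\nu)$. For $h\ge0$ and $\delta\in[\eta,1/s-\eta]$ put

$$\pi(w)=h\psi(w)+\delta(w-1)^3+\lambda(w-1)^2.$$

We claim that

$$|\pi(w)|\ge C^{-1}(1+h)|w-1|^3\qquad\text{for all complex }|w|\ge1.\tag{16}$$

For $w\ne1$ set $u=(w+1)/(w-1)$, so that $\operatorname{Re}u\ge0$. Direct substitution gives

$$\begin{aligned}
\Theta(u):=\frac{8\pi(w)}{(w-1)^3}&=p_0+(4\lambda+3\nu h)u+(2-\nu)hu^2+\nu hu^3\\
&=(1+au)\big(p_0+(2-\nu)hu^2\big)+p_1u,
\end{aligned}$$

where

$$a=\frac\nu{2-\nu},\qquad p_0=8\delta-4\lambda+(2\eta-3\nu)h,\qquad p_1=a\big[8(1/s-\delta)+(6-2\eta)h\big].$$

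Since $\lambda=\eta/6$ and $\nu\le\eta/3$, we have $p_0\ge\eta(1+h)$ and $p_1\ge2\nu\eta(1+h)$.

If $|u|\le\eta/6$, the first expression gives $|\Theta(u)|\ge(1+h)(\eta-3|u|)\ge\eta(1+h)/2$. Otherwise we use the second:

$$\operatorname{Re}\frac{\Theta(u)}{u(1+au)}=\operatorname{Re}\left(\frac{p_0}u+(2-\nu)hu+\frac{p_1}{1+au}\right)\ge\frac{p_1}{|1+au|^2}.$$

Hence $|\Theta(u)|\ge p_1|u|/(1+|u|)$, and (16) follows.

Dividing (16) by $h$ and letting $h\to\infty$ shows that $\psi(w)\ne0$ for $|w|\ge1$, $w\ne1$. Also $\psi(1)=\nu>0$. So $|\psi|\ge C^{-1}$ on the annulus $1\le|w|\le2$.

*The resolvent.* Let $|w|>1$ and $(wI-G)\xi=f$, where $\xi=(g,g',c)$ is complex and $\alpha$ is as in (5). Write $O(f)$ for a vector of norm at most $C\|f\|$ when $|w|\le2$, which vanishes for every $w$ when $f=0$. By (5),

$$wg'=g+O(f),\qquad(w-1)^2g=wH\alpha+O(f),\qquad(w-1)c=-sg-\alpha+O(f).\tag{17}$$

Multiply the identity

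$$(\tau H+D)\alpha+g+\nu(g-g')-\lambda c=0\tag{18}$$

by $(w-1)^3$, and substitute (17). Using $\lambda s=\nu$, we get

$$\psi(w)H\alpha+(w-1)^3D\alpha+\lambda(w-1)^2\alpha=O(f).\tag{19}$$

If $\alpha\ne0$, the Hermitian inner product of the left side with $\alpha$ is $\pi(w)\|\alpha\|^2$, where $h$ and $\delta$ are the Rayleigh quotients of $H$ and $D$ at $\alpha$. For $f=0$, (16) therefore gives $\alpha=0$, and then $\xi=0$ by (17). So the spectrum of $G$ lies in the closed unit disc.

For $1<|w|\le2$, the same argument gives $\|\alpha\|\le C\|f\|/|w-1|^3$. Then (19) gives $\|H\alpha\|\le C\|f\|/|w-1|$. We bound $g,g'$ by (17) and $c$ by (18). For $\mathcal R(w)=(wI-G)^{-1}$ this yields

$$\|\mathcal R(w)\|\le C|w-1|^{-3}\qquad(1<|w|\le2).$$

Since $\mathcal R'=-\mathcal R^2$, the derivative of $(w-1)^6\mathcal R(w)$ is bounded by $C$ on this set. For an integer $J\ge0$ and $1<\varrho<2$, Cauchy's formula and integration by parts give

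$$G^J(G-I)^6=-\frac1{2\pi\mathrm i\,(J+1)}\oint_{|w|=\varrho}w^{J+1}\frac{d}{dw}\big[(w-1)^6\mathcal R(w)\big]\,dw.$$

Letting $\varrho\downarrow1$, we obtain

$$\|G^J(G-I)^6\|\le\frac C{J+1}.\tag{20}$$

*From sixth differences to first differences.* Let $\mathcal L_0,\dots,\mathcal L_5$ be the Lagrange basis polynomials for the nodes $0,-1,\dots,-5$. For a positive integer $\ell$ put $\sigma_i=\mathcal L_i(1/\ell)-\mathcal L_i(0)$. Fix $\ell$ so large that $\sum_i|\sigma_i|\le\theta/2$.

Every polynomial $\phi$ of degree at most five satisfies $\phi(1)-\phi(0)=\sum_i\sigma_i\phi(-i\ell)$. The derivatives of $w^j$ at $w=1$, up to order five, are such polynomials in $j$. Therefore the polynomial

$$\Omega(w)=w^{5\ell}\Big(w-1-\sum_{i=0}^5\sigma_iw^{-i\ell}\Big)$$

is divisible by $(w-1)^6$. By (6) and (20) there is $J$, depending only on $\eta$ and $\theta$, with $\|G^J\Omega(G)\|\le\theta/2$.

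Set $n=J+5\ell$ and $e=\max_{j<n}\|\xi_{j+1}-G\xi_j\|$. By (6), $\|\xi_j-G^j\xi_0\|\le C_ne$ for $j\le n$, where $C_n$ depends only on $n$ and $\eta$. Hence, for a suitable $C_2$,

$$\Big\|(G-I)\xi_n-\sum_{i=0}^5\sigma_i\xi_{n-i\ell}\Big\|\le\|G^J\Omega(G)\xi_0\|+C_2e\le\frac\theta2\|\xi_0\|+C_2e.$$

The triangle inequality completes the proof. ∎
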